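\documentclass[10pt,final]{siamltex}
\usepackage{amsmath,amssymb}
\usepackage{hyperref}
\newtheorem{rem}{Remark}[section]
\newcommand{\E}{\mathcal{E}}
\newcommand{\tE}{\tilde{\mathcal{E}}}

\begin{document}

\title{A Short Convergence Proof for Pseudo-Energy-Dissipative Lagrange Multiplier Methods based on a Two-Step Estimate}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Li, Liu, Mao, Wei and Zhao introduced two inertial Lagrange multiplier methods for non-convex optimization, LLM-SOF and LLM-VOS, and proved their convergence to stationary points. We give a shorter, self-contained proof of their theorem under the same hypotheses. It rests on one inequality, valid for both methods: the squared gradient, weighted by the damping, is at most a constant times the decrease of the modified pseudo-energy over two steps. Both cases of the theorem then follow from the convergence of that energy, with no asymptotic analysis of the velocities. For vanishing damping, the same computation shows that all but a vanishing proportion of the iterates lie near the stationary set.
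\end{abstract}

\section{Introduction}
Inertial methods for the problem
\[
\min_{x\in\mathbb{R}^N} f(x)
\]
are often obtained by discretizing the damped system $\ddot x+\eta(t)\dot x=-\nabla f(x)$. Constant damping gives Polyak's heavy ball \cite{Polyak}, while $\eta(t)=3/t$ models Nesterov's method \cite{SBC}. The objective need not decrease along a trajectory, but the pseudo-energy $f(x)+\frac12\|\dot x\|^2$ does.

Recently, Li et al.\ \cite{LLMWZ} used a scalar Lagrange multiplier (LM) to enforce a discrete form of this dissipation. They obtained the linear LM-based second-order flow (LLM-SOF) method and the linear LM-based variable and operator splitting (LLM-VOS) method. Their main result \cite[Theorem 3.6]{LLMWZ} concerns a coercive $C^1$ objective, multipliers bounded away from zero, and bounded damping coefficients $\eta^k$. It gives a stationary cluster point if $\eta^k\ge\omega/k$, and it gives $\nabla f(x^k)\to0$ if $\eta^k\ge\epsilon_0>0$.

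The proof in \cite{LLMWZ}, the only one we know of, goes through the long-time behavior of the velocities $v^k$. A preliminary theorem shows that $\sum_k\eta^k\|v^k\|^2$ is finite and deduces convergence properties of $v^k$. For vanishing damping, a second series then produces indices $k_j$ at which $v^{k_j}$ and $v^{k_j+1}$ tend to zero together. These limits are finally transferred to the gradient, case by case; for LLM-VOS this step is sketched. The argument with paired velocities appears earlier, for a convex-splitting scheme, in Chen et al.\ \cite[Theorem 2.4]{CDILX}. The later analysis of a scalar auxiliary variable (SAV) scheme in \cite[Lemma 3.5 and Theorem 3.7]{CLXY} also passes through limits of the velocities.

We eliminate the velocities before taking any limit. This has the following benefits.
\begin{itemize}
\item \textbf{One estimate for both methods and both cases.}
With $\tE^k$ denoting the modified pseudo-energy, two lines of algebra give
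\[
\min\{\eta^k,\eta^{k+1}\}\,\|\nabla f(x^k)\|^2\le C\,(\tE^{k-1}-\tE^{k+1}).
\]
One case of the theorem uses this at a single index, and the other adds it over $n\le k<2n$. The velocity theorem, both infinite series, the paired subsequence and the separate convergence argument for LLM-VOS are no longer needed.
\item \textbf{A stronger conclusion from the same computation.}
For $\eta^k\ge\omega/k$, the mean of $\|\nabla f(x^k)\|^2$ over $n\le k<2n$ tends to zero. Thus the gradient is small at most late iterates, and not only along a subsequence.
\end{itemize}

The facts we use about the schemes are the same as in \cite{LLMWZ}: the equation for the search direction, the energy law, and the resulting bound on $f(x^k)$. The simplification lies in the passage from these facts to the theorem, and its tools are familiar. Pairing a decrease condition with a gradient bound is standard for descent methods \cite{ABS}, and Ochs et al.\ \cite{OCBP} use a bound by two consecutive steps for an inertial method. Zhang et al.\ \cite{ZZL} derive a best-iterate gradient bound from the energy law of an SAV momentum method. In continuous time, Cabot et al.\ \cite{CEG} integrate over windows $[t/2,t]$ and obtain averaged convergence results for damping at least $c/(t+1)$. No result of these papers, or of \cite{LLMWZ}, is assumed below.

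Section 2 writes the two methods in a common form. Section 3 proves the estimate and the convergence theorem, and Section 4 comments on the scope of the argument.

\section{Linear LM-based methods}\label{sec:methods}
We write $\|\cdot\|$ for the Euclidean norm and the associated operator norm. Let $f:\mathbb{R}^N\to\mathbb{R}$ be differentiable and bounded below. As in \cite{LLMWZ}, a constant is added to $f$ beforehand so that $f>0$. Fix a time step $h=\Delta t>0$ and damping coefficients $\eta^k>0$, $k\ge1$. For $k\ge0$, the pseudo-energy and the modified pseudo-energy are
\[
\E^k:=f(x^k)+\tfrac12\|v^k\|^2,\qquad \tE^k:=\xi^k\E^{k-1},
\]
where $\E^{-1}:=\E^0$ and $\xi^0:=1$.

Both methods begin step $k\ge0$ by computing a direction $z^{k+1}$ and a multiplier $\xi^{k+1}>0$ from
\begin{subequations}\label{eq:common}
\begin{align}
(B+\eta^{k+1}I)\,z^{k+1}&=a_kv^k-\nabla f(x^k),\label{eq:direction}\\
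\xi^{k+1}\E^k+h\eta^{k+1}\|\xi^{k+1}z^{k+1}\|^2&=\tE^k.\label{eq:energy}
\end{align}
\end{subequations}
The positive definite matrix $B$ and the scalars $a_k>0$ are specified below. As $\xi^{k+1}$ runs over $[0,\infty)$, the left side of \eqref{eq:energy} increases continuously and strictly from $0$ to $\infty$. By induction, there is exactly one positive solution at each step; it is the root written out in \cite{LLMWZ}. The first term of \eqref{eq:energy} is $\tE^{k+1}$, so
\begin{equation}\label{eq:monotone}
0<\tE^{k+1}\le\tE^k,\qquad k\ge0.
\end{equation}
The only further property of the updates that we need is
\begin{equation}\label{eq:velocity}
v^k=\xi^kz^k,\qquad k\ge2.
\end{equation}

\subsection{The LLM-SOF algorithm}
Let $S>0$ and let $\mathcal L$ be a positive semidefinite linear operator on $\mathbb{R}^N$, which is necessarily bounded. Starting from $x^0,v^0$, Algorithm 1 of \cite{LLMWZ} solves \eqref{eq:common} with
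\[
B=\frac1hI+Sh\mathcal L,\qquad a_k=\frac1{h\xi^k},
\]
and sets $v^{k+1}=\xi^{k+1}z^{k+1}$ and $x^{k+1}=x^k+hv^{k+1}$. Here \eqref{eq:velocity} holds by definition.

\subsection{The LLM-VOS algorithm}
Let $0<h<1$. Starting from $x^0,y^0$ and $v^0=x^0-y^0$, Algorithm 4 of \cite{LLMWZ} solves \eqref{eq:common} with
\[
B=\frac{1+h^2}{h(1-h)}I,\qquad a_k=\frac1{h(1-h)};
\]
we have divided its direction equation \cite[(2.15)]{LLMWZ} by $1-h$. It then sets
\begin{align*}
y^{k+1}&=y^k+h\xi^{k+1}\big((1-\eta^{k+1})z^{k+1}-\nabla f(x^k)\big),\\
x^{k+1}&=x^k+(1-\xi^{k+1})(y^k-x^k)+h\big(\xi^{k+1}z^{k+1}+y^{k+1}-y^k\big),\\
v^{k+1}&=y^{k+1}-x^{k+1}.
\end{align*}
These updates were designed to satisfy \eqref{eq:velocity}, which we verify for completeness. Substituting $\nabla f(x^k)$ from \eqref{eq:direction} into the first update gives
\[
(1-h)(y^{k+1}-y^k)=\xi^{k+1}\big((1+h)z^{k+1}-v^k\big).
\]
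For $k\ge1$ we have $y^k-x^k=v^k$, so the other two updates yield
\[
v^{k+1}=\xi^{k+1}v^k+(1-h)(y^{k+1}-y^k)-h\xi^{k+1}z^{k+1}=\xi^{k+1}z^{k+1}.
\]
Since \eqref{eq:velocity} starts at $k=2$, the sign chosen for $v^0$ plays no role.

\section{Convergence analysis}
A single step need not dissipate energy. Indeed, if $a_kv^k=\nabla f(x^k)\ne0$, then $z^{k+1}=0$ and $\tE^{k+1}=\tE^k$. In that event, however, $v^k\neq0$, so energy was lost in the preceding step. We therefore measure the decrease over two steps.

In this section, the iterates are those of LLM-SOF with any $h>0$, or those of LLM-VOS with $0<h<1$. As in \cite[Theorem 3.6]{LLMWZ}, we assume that there are constants $\delta_0,\eta_{\max}>0$ with
\begin{equation}\label{eq:hyp}
\xi^k\ge\delta_0,\qquad \eta^{k+1}\le\eta_{\max},\qquad k\ge0.
\end{equation}

\begin{theorem}[Two-step estimate]\label{thm:estimate}
Under \eqref{eq:hyp}, there is a constant $C$ such that
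\begin{equation}\label{eq:key}
\min\{\eta^k,\eta^{k+1}\}\,\|\nabla f(x^k)\|^2\le C\,(\tE^{k-1}-\tE^{k+1}),\qquad k\ge2.
\end{equation}
\end{theorem}

\begin{proof}
Put $a=\sup_ka_k$, which is finite by \eqref{eq:hyp}, and $b=(\|B\|+\eta_{\max})/\delta_0$. By \eqref{eq:direction} and \eqref{eq:velocity}, $\|\nabla f(x^k)\|\le a\|v^k\|+b\|v^{k+1}\|$. The Cauchy--Schwarz inequality, followed by \eqref{eq:energy} at steps $k-1$ and $k$, gives
\begin{align*}
\min\{\eta^k,\eta^{k+1}\}\,\|\nabla f(x^k)\|^2
&\le(a^2+b^2)\big(\eta^k\|v^k\|^2+\eta^{k+1}\|v^{k+1}\|^2\big)\\
&=\frac{a^2+b^2}{h}\,(\tE^{k-1}-\tE^{k+1}).
\end{align*}
Take $C=(a^2+b^2)/h$.
\end{proof}

We can now prove \cite[Theorem 3.6]{LLMWZ}.

\begin{theorem}[Convergence to stationary points]\label{thm:main}
Let $f$ be continuously differentiable and coercive, that is, $f(x)\to\infty$ as $\|x\|\to\infty$. Assume \eqref{eq:hyp}.

\noindent\textbf{Case 1 (Subsequential convergence):}
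If $\eta^k\ge\omega/k$ for some $\omega>0$ and all $k\ge1$, then some subsequence $\{x^{k_j}\}$ converges to a point $x^*$, with $\nabla f(x^{k_j})\to0$ and $\nabla f(x^*)=0$.

\noindent\textbf{Case 2 (Full sequence convergence):}
If $\eta^k\ge\epsilon_0$ for some $\epsilon_0>0$ and all $k\ge1$, then $\nabla f(x^k)\to0$ as $k\to\infty$.
\end{theorem}

\begin{proof}
By \eqref{eq:monotone}, the sequence $\tE^k$ converges.

\noindent\textbf{Proof for Case 1:}
For $2\le n\le k<2n$, both $\eta^k$ and $\eta^{k+1}$ are at least $\omega/(2n)$. Adding \eqref{eq:key} over these $k$ gives
\begin{equation}\label{eq:mean}
\frac1n\sum_{k=n}^{2n-1}\|\nabla f(x^k)\|^2
\le\frac{2C}{\omega}\big(\tE^{n-1}+\tE^{n}-\tE^{2n-1}-\tE^{2n}\big)\to0
\quad\text{as }n\to\infty.
\end{equation}
Hence $\nabla f(x^{k_j})\to0$ along some subsequence. Since $\delta_0f(x^k)\le\tE^{k+1}\le\tE^0$ and $f$ is coercive, the iterates are bounded. We may therefore choose the subsequence so that $x^{k_j}$ converges to some $x^*$, and then $\nabla f(x^*)=0$ by continuity.

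\noindent\textbf{Proof for Case 2:}
By \eqref{eq:key}, $\epsilon_0\|\nabla f(x^k)\|^2\le C(\tE^{k-1}-\tE^{k+1})\to0$.
\end{proof}

The next two remarks record what the proof gives beyond the statement.

\begin{rem}
In Case 1, let $Z=\{x:\nabla f(x)=0\}$ and fix $\varepsilon>0$. On the compact set $\{x:f(x)\le\tE^0/\delta_0,\ \operatorname{dist}(x,Z)\ge\varepsilon\}$, the function $\|\nabla f\|$ has a positive lower bound. Thus \eqref{eq:mean} implies
\[
\frac1n\,\#\{k:\ n\le k<2n,\ \operatorname{dist}(x^k,Z)\ge\varepsilon\}\to0\quad\text{as }n\to\infty.
\]
\end{rem}

\begin{rem}
Suppose that $\eta^k\ge\omega k^{-\alpha}$ with $0\le\alpha\le1$. Replacing $\omega/(2n)$ by $\omega(2n)^{-\alpha}$ in the derivation of \eqref{eq:mean} gives
\[
\min_{n\le k<2n}\|\nabla f(x^k)\|^2\le\frac1n\sum_{k=n}^{2n-1}\|\nabla f(x^k)\|^2=o(n^{\alpha-1}).
\]
In particular, in Case 2 the smallest gradient norm among the first $n$ iterates is $o(n^{-1/2})$.
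\end{rem}

\section{Concluding remarks}
The convergence theorem for LLM-SOF and LLM-VOS follows from the two-step estimate \eqref{eq:key} and the monotonicity of the modified pseudo-energy. The argument uses only \eqref{eq:common}, \eqref{eq:velocity}, \eqref{eq:hyp} and a bound on $a_k$, so it applies to any position update that preserves these relations. Coercivity and continuity of the gradient enter the proof only to produce the stationary point $x^*$ in Case 1. As in \cite{LLMWZ}, the lower bound on the multipliers is a hypothesis, and the theorem does not cover the relaxed and adaptive variants of the two methods.

\begin{thebibliography}{9}

\bibitem{ABS}
{\sc H.~Attouch, J.~Bolte, and B.~F. Svaiter},
{\em Convergence of descent methods for semi-algebraic and tame problems: proximal algorithms, forward-backward splitting, and regularized Gauss--Seidel methods},
Math. Program., 137 (2013), pp.~91--129.

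\bibitem{CEG}
{\sc A.~Cabot, H.~Engler, and S.~Gadat},
{\em On the long time behavior of second order differential equations with asymptotically small dissipation},
Trans. Amer. Math. Soc., 361 (2009), pp.~5983--6017.

\bibitem{CDILX}
{\sc H.~Chen, G.~Dong, J.~A. Iglesias, W.~Liu, and Z.~Xie},
{\em Second-order flows for approaching stationary points of a class of non-convex energies via convex-splitting schemes},
arXiv:2402.12173, 2024.

\bibitem{CLXY}
{\sc H.~Chen, W.~Liu, Z.~Xie, and Y.~Yuan},
{\em Second-order flows via an adaptive linear scheme for approaching stationary points of variational functionals},
arXiv:2610.19884, 2026.

\bibitem{LLMWZ}
{\sc X.~Li, J.~Liu, Z.~Mao, J.~Wei, and X.~Zhao},
{\em Several accelerated and stable pseudo-energy-dissipative Lagrange multiplier methods based on second-order flow and variable splitting},
arXiv:2609.39695, 2026.

\bibitem{OCBP}
{\sc P.~Ochs, Y.~Chen, T.~Brox, and T.~Pock},
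{\em iPiano: Inertial proximal algorithm for nonconvex optimization},
SIAM J. Imaging Sci., 7 (2014), pp.~1388--1419.

\bibitem{Polyak}
{\sc B.~T. Polyak},
{\em Some methods of speeding up the convergence of iteration methods},
USSR Comput. Math. Math. Phys., 4 (1964), pp.~1--17.

\bibitem{SBC}
{\sc W.~Su, S.~Boyd, and E.~J. Cand\`es},
{\em A differential equation for modeling Nesterov's accelerated gradient method: Theory and insights},
J. Mach. Learn. Res., 17 (2016), no.~153, pp.~1--43.

\bibitem{ZZL}
{\sc J.~Zhang, S.~Zhang, and G.~Lin},
{\em A pullback-corrected scalar auxiliary variable optimizer with momentum and adaptive mobility},
arXiv:2609.13569, 2026.

\end{thebibliography}

\end{document}
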